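# Two Orders of Minimization: A Short Proof of the Partition Formulas for the Ordinary Least Squares Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model has more covariates than observations, least squares has many solutions, and the usual choice is the shortest one. Shen, Song, Ding and Sekhon showed that this interpolator obeys versions of (i) the leave-$k$-out formula, (ii) the Frisch–Waugh–Lovell theorem, and (iii) the omitted variable bias formula. Their separate proofs use, among other tools, a perturbation identity for pseudoinverses and the explicit inverse of a Karush–Kuhn–Tucker matrix. We obtain all three theorems, in both the classical and the high-dimensional regime, by minimizing one function of two variables in the two possible orders. The only input is the least squares meaning of the pseudoinverse. The argument shows that the high-dimensional leave-$k$-out formula is a Frisch–Waugh–Lovell identity for dummy covariates, and that several rank assumptions are unnecessary. We also prove the two statistical theorems of that paper, so that all five of its main results are covered.

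**Keywords:** dummy variables; Frisch–Waugh–Lovell theorem; leave-$k$-out; minimum-norm interpolation.

## 1 Introduction

### 1.1 Partition formulas for the ordinary least squares interpolator

Work on benign overfitting has made the minimum-norm ordinary least squares (OLS) estimator $\hat\beta=X^\dagger y$ a standard object of study, mostly through its prediction risk (Hastie et al., 2022). Estimation and inference raise other questions, such as how $\hat\beta$ responds when observations are deleted, or when covariates are omitted or exempted from the penalty.

Shen et al. (2023), henceforth SSDS, answer these questions with exact formulas. They list five main results. The leading one is the leave-$k$-out formula (their Theorem 3.1), and the one with the longest proof is the Frisch–Waugh–Lovell (FWL) theorem (their Theorem 4.4). Both proofs compute a matrix inverse or pseudoinverse and then apply it to $y$. We work with the underlying minimization problem instead, and those computations become unnecessary.

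### 1.2 Contributions

We rank a candidate fit $y\approx Wa+Tt$ first by the length of its residual and then by the length of $a$. Proposition 2.5 minimizes this cost once over $t$ and once over $a$. In the classical regime the residual determines $t$. Under interpolation the residual vanishes, and the length of $a$ determines $t$.

*Algebraic results.* Sections 3 and 4 derive the three partition formulas.

(a) *Leave-$k$-out formula.* We let $W=X$ and let $T$ hold one dummy covariate for each deleted row. Both regimes follow at once (Theorem 3.1).

(b) *FWL theorem.* We let $W$ and $T$ be the two column blocks of $X$ (Theorem 4.1). This also explains a matrix identity that SSDS record without interpretation.

(c) *Omitted variable bias formula.* We freeze one block of $\hat\beta$ and refit the other, with no rank assumption (Theorem 4.3).

*Stochastic results.* Section 5 covers the Gauss–Markov theorem and the variance estimator. Their original proofs are already elementary, and we claim no new idea for them.

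**Table 1.** What the present argument replaces.

| Result | In SSDS | Tools in SSDS | Step used here |
|---|---|---|---|
| Theorem 3.1 | Theorem 3.1 | Block pseudoinverse, perturbation identity, dimension count; classical case quoted | Proposition 2.5 with dummies |
| Theorem 4.1 | Theorem 4.4, Remark 4.5 | Lagrange multipliers, invertibility proof, two nested Schur complements; classical case quoted | Proposition 2.5 |
| Theorem 4.3 | Theorem 4.6 | Interpolation and row spaces, under rank assumptions; classical case quoted | One refit |

**Remark 1.1 (Attribution).** The high-dimensional theorems are those of SSDS, and their classical counterparts are textbook results. Eliminating a block of variables and deleting rows by dummy covariates are old devices, credited where they appear. Our contribution is to combine them in a single two-level minimization that handles rows, columns and both regimes. No proof below relies on a cited result.

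### 1.3 Notation

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Given a compact singular value decomposition $M=USV^\top$, let $M^\dagger=VS^{-1}U^\top$. Then $P_M=MM^\dagger$ and $P_{M^\top}=M^\dagger M$ are the orthogonal projections onto $\operatorname{colsp}(M)$ and $\operatorname{rowsp}(M)$. Put $P_M^\perp=I-P_M$. For a zero or empty matrix, $M^\dagger=M^\top$ and $P_M=0$.

The submatrices $M_{\mathcal I,\star}$ and $M_{\star,\mathcal J}$ keep the rows in $\mathcal I$ and the columns in $\mathcal J$, and $\operatorname{diag}(M)$ is the diagonal part of $M$. Pairs of real numbers are ordered *lexicographically*: first entries are compared, and second entries break ties. This is a total order.

## 2 The ordinary least squares estimator

### 2.1 The minimum-norm solution

A *least squares solution for $z$ on $M$* is a minimizer of $\|z-Mb\|$. We use one standard fact.

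**Proposition 2.1.** *Every least squares solution for $z$ on $M$ has residual $P_M^\perp z$. The pair $(\|z-Mb\|,\|b\|)$ has the unique minimizer $b=M^\dagger z$. If $M$ has full column rank, this is the only least squares solution.*

*Proof.* We have $\|z-Mb\|^2=\|P_M^\perp z\|^2+\|M(M^\dagger z-b)\|^2$. The least squares solutions are therefore $M^\dagger z+v$ with $v\in\ker M$, and each such $v$ is orthogonal to $M^\dagger z\in\operatorname{rowsp}(M)$. ∎

In particular, least squares solutions satisfy the normal equations $M^\top Mb=M^\top z$.

### 2.2 The two regimes

Fix $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and write $\hat\beta=X^\dagger y$ and $\hat\varepsilon=P_X^\perp y$. The classical regime ($n>p$) and the high-dimensional regime ($n\le p$) come with the following respective assumptions.

**Assumption 2.2.** $\operatorname{rank}X=p$.

**Assumption 2.3.** $\operatorname{rank}X=n$.

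### 2.3 Two orders of minimization

**Definition 2.4.** Let $W$ and $T$ be any matrices with $n$ rows. A *partial fit* of $y$ on $(W,T)$ is a minimizer $(\hat a,\hat t)$ of the cost
$$c(a,t)=\big(\|y-Wa-Tt\|,\ \|a\|\big).$$

Thus a partial fit is a least squares solution whose first block is as short as possible. This is the partially regularized estimator of SSDS.

**Proposition 2.5.** *A partial fit exists, and every partial fit satisfies*
$$\hat a=(P_T^\perp W)^\dagger P_T^\perp y=W^\dagger(y-T\hat t). \tag{1}$$

*(a) The vector $\hat t$ is a least squares solution for $P_W^\perp y$ on $P_W^\perp T$.*

*(b) If $W$ has full row rank, then $\hat t$ is a least squares solution for $W^\dagger y$ on $W^\dagger T$, and $\hat a$ is its residual:*
$$\hat a=P^\perp_{W^\dagger T}\,W^\dagger y. \tag{2}$$

*Proof.* Apply Proposition 2.1 with one variable held fixed:
$$\min_t c(a,t)=\big(\|P_T^\perp(y-Wa)\|,\ \|a\|\big), \tag{3}$$
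$$\min_a c(a,t)=\big(\|P_W^\perp(y-Tt)\|,\ \|W^\dagger(y-Tt)\|\big). \tag{4}$$
By the same proposition, (3) is smallest exactly at $a=(P_T^\perp W)^\dagger P_T^\perp y$, and the minimum in (4) is attained only at $a=W^\dagger(y-Tt)$. This gives existence and (1).

The vector $\hat t$ minimizes (4), hence its first entry, which is (a). If $W$ has full row rank, that entry is identically zero, so $\hat t$ minimizes the second. By (1), the residual $W^\dagger y-W^\dagger T\hat t$ is $\hat a$, which gives (b). ∎

Eliminating $t$, as in (3), is the usual FWL step, and SSDS use it for the first equality in (1). Eliminating $a$ under exact interpolation underlies Paige's (1979) formulation of generalized least squares as minimizing $\|a\|$ subject to $y=Wa+Tt$. Keeping both entries of (4) lets one calculation serve both regimes. For general closed forms for minimum-seminorm and constrained least squares, see Eldén (1982) and Černý (2009).

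## 3 Row-partitioned regression

### 3.1 Setting

Keep the rows in a nonempty set $\mathcal I\subseteq[n]$ and delete those in $\mathcal K=[n]\setminus\mathcal I$. Write
$$\hat\beta^{(\mathcal I)}=(X_{\mathcal I,\star})^\dagger y_{\mathcal I},\qquad B=(X^\dagger)_{\star,\mathcal K}.$$

### 3.2 Row-subsampled OLS

**Theorem 3.1 (Leave-$k$-out formula).**

*(a) Classical $(n>p)$: If $(P_X^\perp)_{\mathcal K,\mathcal K}$ is invertible, then*
$$\hat\beta^{(\mathcal I)}=\hat\beta-B\,\{(P_X^\perp)_{\mathcal K,\mathcal K}\}^{-1}\hat\varepsilon_{\mathcal K}. \tag{5}$$

*(b) High-dimensional $(n\le p)$: Under Assumption 2.3,*
$$\hat\beta^{(\mathcal I)}=(X_{\mathcal I,\star})^\dagger X_{\mathcal I,\star}\,\hat\beta=(I_p-BB^\dagger)\,\hat\beta. \tag{6}$$

*Proof.* Take $W=X$ and $T=(I_n)_{\star,\mathcal K}$, so that $W^\dagger y=\hat\beta$ and $W^\dagger T=B$. Then
$$\|y-Xa-Tt\|^2=\|y_{\mathcal I}-X_{\mathcal I,\star}a\|^2+\|y_{\mathcal K}-X_{\mathcal K,\star}a-t\|^2.$$
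The best $t$ cancels the last term, so the partial fit is
$$\hat a=\hat\beta^{(\mathcal I)},\qquad \hat t=y_{\mathcal K}-X_{\mathcal K,\star}\hat\beta^{(\mathcal I)}. \tag{7}$$

(a) Equation (1) reads $\hat\beta^{(\mathcal I)}=\hat\beta-B\hat t$. The normal equations for Proposition 2.5(a) read $(P_X^\perp)_{\mathcal K,\mathcal K}\,\hat t=\hat\varepsilon_{\mathcal K}$.

(b) The first equality holds because $y_{\mathcal I}=X_{\mathcal I,\star}\hat\beta$. Equation (2) reads $\hat\beta^{(\mathcal I)}=P_B^\perp\hat\beta$. ∎

SSDS state (5) under Assumption 2.2 and leave the existence of the inverse implicit. The inverse can fail to exist, for example when $X=(1,0)^\top$ and $\mathcal K=\{1\}$. Whenever it exists, (5) holds without Assumption 2.2.

In the classical regime, deleting rows by dummy covariates is well known (Salkever, 1976; Cook and Weisberg, 1982). A close relative is the argument of Golub et al. (1979), which reinserts a deleted point at its predicted value. Both lead to the normal equations in part (a), which become $0=0$ under interpolation. Hastie (2020, Section 7) gets past this point by taking a limit of ridge estimators. Here the second entry of (4) supplies the missing equation directly: the predictions at the deleted rows are the responses that would make the interpolator shortest.

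The first equality in (6) is only a substitution. It also underlies exact unlearning for linear models (Block et al., 2025).

### 3.3 Leave-one-out configuration

Let $x_i^\top$ be row $i$ of $X$, let $\hat\beta^{(\sim i)}$ be the fit without that row, and put $\tilde\varepsilon_i=y_i-x_i^\top\hat\beta^{(\sim i)}$.

**Corollary 3.2.** *Define $Q$ as follows.*

*(a) Classical $(n>p)$: $Q=P_X^\perp$, assumed to have no zero on its diagonal.*

*(b) High-dimensional $(n\le p)$: $Q=(XX^\top)^{-1}$, under Assumption 2.3.*

*In both cases,*
$$\hat\beta^{(\sim i)}=\hat\beta-\tilde\varepsilon_i\,(X^\dagger)_{\star,i},\qquad \tilde\varepsilon=\operatorname{diag}(Q)^{-1}Qy.$$

The proof is in Section A. The two regimes share one formula because in each of them $\tilde\varepsilon_i$ is the slope of a regression on a single covariate. The residual formula in case (b) appears in Hastie et al. (2022), and earlier in kriging and kernel interpolation (Dubrule, 1983; Rippa, 1999). Ginsbourger and Schärer (2021) treat multiple folds.

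## 4 Column-partitioned regression

### 4.1 Setting

For a nonempty set $\mathcal J\subseteq[p]$, let $W=X_{\star,\mathcal J}$ and $T=X_{\star,\mathcal J^c}$. Let $\hat\beta^{[\mathcal J]}$ minimize $\|\beta_{\mathcal J}\|$ among the least squares solutions for $y$ on $X$. Its two blocks form a partial fit $(\hat a,\hat t)$.

### 4.2 Partially regularized OLS

**Theorem 4.1 (Frisch–Waugh–Lovell theorem).** *For every $X$,*
$$\hat\beta^{[\mathcal J]}_{\mathcal J}=(P_T^\perp W)^\dagger P_T^\perp y. \tag{8}$$

*(a) Classical $(n>p)$: Under Assumption 2.2,*
$$\hat\beta^{[\mathcal J]}_{\mathcal J^c}=(P_W^\perp T)^\dagger P_W^\perp y.$$

*(b) High-dimensional $(n\le p)$: If $W$ has full row rank and $T$ has full column rank, then*
$$\hat\beta^{[\mathcal J]}_{\mathcal J^c}=(W^\dagger T)^\dagger W^\dagger y. \tag{9}$$

*Proof.* Equation (8) is (1). In (a) the least squares solution is unique, so (8) also applies with the blocks exchanged. In (b), $W^\dagger T$ has full column rank because $W(W^\dagger T)=T$ does. The least squares solution in Proposition 2.5(b) is therefore unique and equals (9). ∎

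The classical case is due to Frisch and Waugh (1933) and Lovell (1963). SSDS obtain (9) by inverting a $3\times3$ block Karush–Kuhn–Tucker matrix, and Yang and Shen (2024) build on the resulting expressions. SSDS also observe that (9) is a generalized least squares estimator, which agrees with Paige's formulation.

**Remark 4.2 (The identity in Remark 4.5 of SSDS).** Under the assumptions of part (b), SSDS find that
$$(P_T^\perp W)^\dagger P_T^\perp=P_{W^\top}P^\perp_{W^\dagger T}W^\dagger,$$
and leave its interpretation open. Since $y$ is arbitrary, (1) and (2) give
$$(P_T^\perp W)^\dagger P_T^\perp=P^\perp_{W^\dagger T}W^\dagger \tag{10}$$
for every $W$ of full row rank and every $T$. The factor $P_{W^\top}$ changes nothing, because $\hat a\in\operatorname{rowsp}(W)$ by (1).

Both sides of (10) send $y$ to the shortest $a$ with $Wa\in y+\operatorname{colsp}(T)$. The left side projects out the free directions and then inverts. The right side inverts and then projects out their images. When $T$ consists of dummies, (10) is the leave-$k$-out formula $\hat\beta^{(\mathcal I)}=P_B^\perp\hat\beta$.

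### 4.3 Column-subsampled OLS

Let $b$, $\alpha$ and $\Delta$ be arbitrary least squares solutions for $y$ on $X$, for $y$ on $W$, and (column by column) for $T$ on $W$. The minimum-norm choices are $\hat\beta$, $\hat\alpha=W^\dagger y$ and $\hat\Delta=W^\dagger T$.

**Theorem 4.3 (Omitted variable bias formula).** *In both regimes, and for $X$ of any rank,*
$$W\alpha=W(b_{\mathcal J}+\Delta b_{\mathcal J^c}),\qquad \hat\alpha=\hat\beta_{\mathcal J}+\hat\Delta\hat\beta_{\mathcal J^c}.$$

*Proof.* With $b_{\mathcal J^c}$ frozen, $b_{\mathcal J}$ is a least squares solution for $y-Tb_{\mathcal J^c}$ on $W$. Hence
$$Wb_{\mathcal J}=P_W(y-Tb_{\mathcal J^c})=W\alpha-W\Delta b_{\mathcal J^c}.$$
When $b=\hat\beta$, this block is the shortest such solution, since a shorter one would shorten $\hat\beta$. Hence
$$\hat\beta_{\mathcal J}=W^\dagger(y-T\hat\beta_{\mathcal J^c})=\hat\alpha-\hat\Delta\hat\beta_{\mathcal J^c}.\qquad∎$$

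Under Assumption 2.2 all three solutions are unique, and the second identity is Cochran's formula. In high dimensions, SSDS prove both identities when $W$ has full row rank and $T$ has full column rank. The second identity can also be read off the partitioned pseudoinverse formulas of Greville (1960) and Cline (1964), which the refit avoids.

## 5 Statistical results

### 5.1 Setting

**Assumption 5.1.** The design $X$ is fixed and $y=X\beta+\varepsilon$, with $\mathbb E\varepsilon=0$, $\operatorname{Cov}(\varepsilon)=\sigma^2I_n$ and $\sigma>0$.

As in the proofs of SSDS, unbiasedness conditions are required for every $\beta\in\mathbb R^p$. Positivity of $\sigma$ is used only for the equality case below, where SSDS also require it. The proofs are in Section B.

### 5.2 The Gauss–Markov theorem

**Theorem 5.2.** *Let Assumption 5.1 hold and let $\tilde\beta=Ly$ for a fixed matrix $L$.*

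*(a) Classical $(n>p)$: Under Assumption 2.2, if $\mathbb E\tilde\beta=\beta$, then $\operatorname{Cov}(\hat\beta)\preceq\operatorname{Cov}(\tilde\beta)$.*

*(b) High-dimensional $(n\le p)$: Under Assumption 2.3, if $\mathbb E[X\tilde\beta]=X\beta$, then:*

- *(i) for $v=X^\top u$, we have $\operatorname{Var}(v^\top\hat\beta)=\operatorname{Var}(v^\top\tilde\beta)=\sigma^2\|u\|^2$;*
- *(ii) for $w\perp\operatorname{rowsp}(X)$, we have $0=\operatorname{Var}(w^\top\hat\beta)\le\operatorname{Var}(w^\top\tilde\beta)$, and equality holds for every such $w$ exactly when $L=X^\dagger$.*

### 5.3 Homoskedastic variance estimation

**Theorem 5.3.** *Let Assumption 5.1 hold. With $Q$ as in Corollary 3.2, put $R=\operatorname{diag}(Q)^{-1}Q$ and $\hat\sigma^2=\|\tilde\varepsilon\|^2/\|R\|_{\mathrm F}^2$.*

*(a) Classical $(n>p)$: $\mathbb E\hat\sigma^2=\sigma^2$.*

*(b) High-dimensional $(n\le p)$: $\mathbb E\hat\sigma^2=\sigma^2+\|\mathbb E\tilde\varepsilon\|^2/\|R\|_{\mathrm F}^2$.*

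## 6 Conclusion

The three partition formulas rest on one observation: once a block $t$ of coefficients is fixed, the best choice of the other block is $W^\dagger(y-Tt)$. At $t=\hat\beta_{\mathcal J^c}$ this is the omitted variable bias formula. Optimizing over $t$ gives the FWL theorem, and taking $T$ to be dummies gives the leave-$k$-out formula. The classical and high-dimensional statements differ only in which entry of (4) determines $t$.

---

# Supplementary Material

Section A proves the leave-one-out corollary, and Section B proves the two statistical theorems.

## A Deferred proof from Section 3

*Proof of Corollary 3.2.* Take $\mathcal K=\{i\}$ in the proof of Theorem 3.1, so that $T$ is the $i$-th standard basis vector. By (7), $\hat t=\tilde\varepsilon_i$, and (1) gives the first formula.

By Proposition 2.5, $\hat t$ is a least squares solution for $Ay$ on $AT$, where $A=P_X^\perp$ in case (a) and $A=X^\dagger$ in case (b). In both cases $A^\top A=Q$ and $Q_{ii}>0$. The normal equation is $Q_{ii}\tilde\varepsilon_i=(Qy)_i$. ∎

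## B Deferred proofs from Section 5

### B.1 Proof of Theorem 5.2

(a) Unbiasedness means $LX=I_p$, so $X^\dagger=LP_X$. Therefore
$$\operatorname{Cov}(\tilde\beta)-\operatorname{Cov}(\hat\beta)=\sigma^2LP_X^\perp L^\top\succeq0.$$

(b) The hypothesis means $XLX=X$. Multiplying on the right by $X^\dagger$ gives $XL=I_n=XX^\dagger$. For $v=X^\top u$ it follows that $v^\top\tilde\beta=u^\top y=v^\top\hat\beta$, which proves (i).

For $w\perp\operatorname{rowsp}(X)$ we have $w^\top\hat\beta=0$ and $\operatorname{Var}(w^\top\tilde\beta)=\sigma^2\|L^\top w\|^2$. This variance vanishes for all such $w$ exactly when the columns of $L$ lie in $\operatorname{rowsp}(X)$, that is, when $L=X^\dagger XL=X^\dagger$. ∎

### B.2 Proof of Theorem 5.3

By Corollary 3.2, $\tilde\varepsilon=RX\beta+R\varepsilon$. Hence $\mathbb E\tilde\varepsilon=RX\beta$ and
$$\mathbb E\|\tilde\varepsilon\|^2=\|RX\beta\|^2+\sigma^2\|R\|_{\mathrm F}^2.$$
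Dividing by $\|R\|_{\mathrm F}^2$ gives (b). It also gives (a), where $RX=0$ because $P_X^\perp X=0$. ∎
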